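# Do More Classes or More Neurons Make Out-of-Distribution Detection Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. proved that one-class *out-of-distribution* (OOD) detection with neural networks is not PAC learnable once the *in-distribution* (ID) and OOD data overlap. They conjectured that having $K>1$ ID classes can remove this obstruction. We settle the conjecture and determine how far it goes. Under the zero-one loss it holds for every ReLU architecture, and we identify exactly the losses for which it holds. However, the overlap can carry at most $1/2$ of the ID mass when one network both classifies and rejects, and at most $1-1/K$ when the detector is a separate network. Both constants are optimal for every $K\ge2$. The tolerance comes entirely from underfitting, so enlarging a network can destroy learnability. In fact, for **every** set $W$ of integers $w\ge4$, we construct a single domain with well-separated ID and OOD data that is learnable with one hidden layer of width $w\ge4$ if and only if $w\in W$. With overlap, exactly the finite sets occur. For deep networks, every finite pattern occurs already with two classes.

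## 1 Introduction

An OOD detector is trained on data from $K$ known classes. At test time it must classify inputs from these classes and reject all others. Fang et al. [1] developed the PAC theory of this task when the proportion of OOD data is unknown. For $K=1$, they showed that any overlap between the ID and OOD distributions rules out learnability with neural networks [1, Theorem 12].

Their proof uses the fact that the optimal ID risk is zero when $K=1$. They therefore conjectured that some overlapping domains become learnable when $K>1$ [1, Section 6], and recommended the multi-class setting when overlap is unavoidable. They also argued for large models: on a finite feature space without overlap, every sufficiently large architecture succeeds [1, Theorem 10]. We study the limits of both remedies.

> *How much overlap can OOD detection tolerate when there are several ID classes? How does the learnability of a fixed domain change as the network grows?*

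**Main Results.** We first prove impossibility theorems for all $K$. Under the zero-one loss, the ID mass of a learnable overlap is at most $K$ times the approximation error of the network (Theorem 1). It is also at most $1/2$ for hypothesis spaces based on one *fully-connected neural network* (FCNN), and at most $1-1/K$ for score-based spaces (Theorem 2).

Next, we give a necessary and sufficient condition on the loss for the conjecture to hold (Theorem 3). The condition is the same at every depth and width, and the zero-one loss satisfies it. We then show that neither $1/2$ nor $1-1/K$ can be improved (Theorem 4).

Lastly, we show that the widths at which a domain is learnable can be prescribed arbitrarily (Theorems 5 and 6). For example, one fixed domain on the real line is learnable at a width $w\ge4$ exactly when $w$ is prime.

**Implications and Impacts of Theory.** First, the conjecture was motivated by overlap between ID classes, but Bayes error buys no tolerance. Only approximation error does. Second, separating the detector from the classifier raises the tolerable overlap exactly when $K\ge3$. Third, learnability is monotone in the architecture when $K=1$, and this fails already at $K=2$.

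## 2 Learning Setups

We use the framework of [1], with feature space $\mathbb R^d$, ID labels $\mathcal Y=\{1,\dots,K\}$ and OOD label $K+1$. A hypothesis $h$ *rejects* $x$ if $h(x)=K+1$. All our examples have bounded support.

**Domains and Overlap.** A domain is a pair $D=(P,Q)$, where $P$ is the ID joint distribution and $Q$ is the OOD marginal. Let $f_{\rm I},f_{\rm O}$ be densities of $P_X,Q$ with respect to a common measure. The *overlap set* is $O=\{f_{\rm I}>0,\ f_{\rm O}>0\}$, and the *overlap mass* is $m(D)=P_X(O)$. The domain has overlap in the sense of [1] exactly when $m(D)>0$.

**Loss and Risks.** The loss $\ell\ge0$ vanishes exactly when its arguments agree. Put
$$R^{\rm in}(h)=\mathbb E_P\,\ell(h(x),y),\qquad R^{\rm out}(h)=\mathbb E_Q\,\ell(h(x),K+1),$$
and $R^\alpha=(1-\alpha)R^{\rm in}+\alpha R^{\rm out}$. Let ${\rm opt}_{\mathcal H}=\inf_{h\in\mathcal H}R^{\rm in}(h)$. Let $R^*$ be the infimum of $R^{\rm in}$ over all measurable maps into $\mathcal Y$.

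**Hypothesis Spaces.** Every network has at least one hidden layer, activation $\sigma(t)=\max\{t,0\}$, and an affine output layer. Ties in an argmax go to the largest index. A *network space* is one of the following.

- **FCNN-based.** Here $h=\arg\max_{k\le K+1}f^k$, where $\mathbf f$ ranges over a fixed architecture. We write $\mathcal H_w$ when there is one hidden layer, of width $w$.
- **Score-based.** One network with $K$ outputs chooses the ID label. A second network $\mathbf f$, with its own architecture, rejects $x$ if $E(\mathbf f(x))<\lambda$. Here $E$ is the softmax, temperature-scaled or energy score [5, 6, 7], and $\lambda$ allows both outcomes.

Widening a hidden layer, or appending hidden layers at least as wide as the last one, can only enlarge these spaces [1, Lemma 10]. Every network space contains the hypothesis that always rejects. With each $h$, it also contains a hypothesis $h^\circ$ that never rejects and equals $h$ wherever $h$ accepts. To obtain $h^\circ$, replace $f^{K+1}$ by $f^1-1$, or make the detector constant.

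**Learnability.** We call $D$ *learnable for $\mathcal H$* if there are a map $\mathbf A$ from samples to $\mathcal H$ and a sequence $\epsilon(n)\downarrow0$ such that
$$\mathbb E_{S\sim P^n}R^\alpha(\mathbf A(S))\le\inf_{h\in\mathcal H}R^\alpha(h)+\epsilon(n)\qquad\text{for all }\alpha\in[0,1].$$
This is learnability in the single-distribution space of [1]. By [1, Theorem 1], it holds exactly when $D$ belongs to some learnable prior-unknown domain space. Our negative results therefore apply to every such space containing $D$.

**Lemma 1** (a form of [1, Theorem 2]). *A domain $D$ is learnable for a network space $\mathcal H$ if and only if*
$$\Gamma_{\mathcal H}(D):=\inf_{h\in\mathcal H}\big[R^{\rm in}(h)-{\rm opt}_{\mathcal H}+R^{\rm out}(h)\big]=0.$$

Indeed, adding the guarantees for $\alpha=0$ and $\alpha=1$ gives $\Gamma_{\mathcal H}(D)\le2\epsilon(n)$. Conversely, $\inf R^\alpha\ge(1-\alpha){\rm opt}_{\mathcal H}$, so the algorithm may output a minimizing sequence.

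## 3 Impossibility Theorems under Overlap

Two constants compare the cost of rejecting an ID point with the cost of classifying it:
$$\gamma_0=\min_{k,y\in\mathcal Y}\big[\ell(K+1,y)-\ell(k,y)\big],\qquad
\gamma_1=\min_\eta\max_{k\in\mathcal Y}\sum_{y\in\mathcal Y}\eta_y\big[\ell(K+1,y)-\ell(k,y)\big].$$
Here $\eta$ ranges over probability vectors, so $\gamma_0\le\gamma_1$. For the zero-one loss with $K\ge2$, we have $\gamma_0=0$ and $\gamma_1=1/K$.

**Theorem 1 (Overlap Requires Underfitting).** *Let $D$ be learnable for a network space $\mathcal H$.*

1. *If $\gamma_0>0$, then $m(D)=0$.*
2. *If $\gamma_1>0$, then $\gamma_1\,m(D)\le{\rm opt}_{\mathcal H}-R^*$.*
3. *Under the zero-one loss, at $P_X$-almost every point of $O$ some ID label has conditional probability zero.*

*Consequently, if $\gamma_1>0$, each domain with overlap is unlearnable once all hidden layers of the classifying network are sufficiently wide.*

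When $K=1$ we always have $\gamma_0>0$, so the first item contains [1, Theorem 12]. The next bounds hold however badly the network underfits.

**Theorem 2 (Impossibility Theorem for Large Overlap).** *Let $D$ be learnable for $\mathcal H$ under the zero-one loss. If $\mathcal H$ is FCNN-based, then $m(D)\le1/2$. If $\mathcal H$ is score-based, then $m(D)\le1-1/K$.*

## 4 When Overlap Can Be Tolerated

We now settle the conjecture for every loss and every architecture.

**Theorem 3.** *For any network space $\mathcal H$, some domain with overlap is learnable for $\mathcal H$ **if and only if** $\gamma_0\le0$. Some domain with overlap is learnable for all network spaces simultaneously **if and only if** $\gamma_1\le0$.*

The proof arranges the ID data so that every optimal classifier errs at a certain point. Rejecting that point then costs nothing. The next theorem shows that such points can carry almost as much mass as Theorem 2 allows.

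**Theorem 4 (Optimality of the Constants).** *Use the zero-one loss, and let $K\ge2$.*

1. *Let $d\ge2$ and $w=4N$, with $N\ge3$ odd. Some domain with $m(D)\ge\frac12-O(1/w)$ is learnable for $\mathcal H_w$.*
2. *For every classifier architecture and every $\epsilon>0$, there is a detector architecture whose score-based space has a learnable domain with $m(D)\ge1-1/K-\epsilon$.*

The first item is the harder one. It needs a classifier that is exactly optimal yet wrong almost half of the time, and whose errors are recognized by one additional output on the same hidden layer. We prove optimality by counting incidences between points and lines.

## 5 Connecting Learnability to Network Size

We use the zero-one loss in this section. If $K=1$, then ${\rm opt}_{\mathcal H}=0$, so enlarging $\mathcal H$ preserves learnability by Lemma 1. With more classes, the ID benchmark improves as $\mathcal H$ grows, and no such restriction survives.

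**Theorem 5 (Every Set of Widths Occurs).** *Let $K\ge6$, $d\ge1$ and $W\subset\{4,5,\dots\}$. There is a domain $D$, with ID and OOD supports at distance at least $1$, such that for all $w\ge4$,*
$$D\text{ is learnable for }\mathcal H_w\iff w\in W.\tag{1}$$
*For $w\ge4$ outside $W$, it satisfies $\Gamma_{\mathcal H_w}(D)\ge cw^{-3}$ with an absolute constant $c>0$. Furthermore, a domain with overlap satisfying (1) exists **if and only if** $W$ is finite.*

Irregular behavior also occurs with deep networks, two classes and uniform densities.

**Theorem 6 (Deep Networks).** *Let $K=2$ and $W\subset\{1,\dots,n\}$. There are integers $d,r$ and a domain $D$, whose ID and OOD marginals are uniform on unit cubes at distance at least $1$, with the following property. Take any FCNN-based space whose first hidden layer has width $w\le n$ and is followed by at least $r$ hidden layers, each of width at least $r$. Then $D$ is learnable for this space **if and only if** $w\in W$.*

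## 6 Discussion

**Understanding Near-OOD Detection.** The benefit of several classes is fragile under the zero-one loss. By the third item of Theorem 1, any positive amount of uniform label noise makes every overlapping domain unlearnable.

**Understanding Far-OOD Detection.** In Theorem 6, a single neuron separates the OOD data from the ID data. Detection fails at a width $w\notin W$ because the features that are best for classification discard the separating direction. The best features at different widths are unrelated, so this direction can be lost and regained repeatedly.

## 7 Related Work

**OOD Detection Theory.** The framework, Lemma 1 and the conjecture come from [1], and [2] extends the theory to AUC. The overlap theorems of [1] require zero optimal ID risk. Garov and Chaudhuri [3] study a different conjecture of [1] in a model without ID labels. They note that overlap can be learnable when the OOD proportion is known. Ben-David et al. [4] characterize proper learning from positive examples, which corresponds to realizable problems with $K=1$. Our results concern positive optimal ID risk and an unknown proportion. To our knowledge, the overlap conjecture was open, and neither the optimal overlap mass nor the possible sets of widths were known.

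**Classification with Reject Option.** The case $\gamma_1\le0$ is the familiar situation of Chow's rule [8], where rejection can be Bayes-optimal. Narasimhan et al. [9] combine abstention and OOD detection in one objective. Here, one hypothesis must be nearly optimal for both risks within a fixed architecture.

**Accuracy versus Detection.** The loss of OOD-relevant directions in learned features is known as feature collapse [10]. Krumpl et al. [11] observe empirically that OOD performance is not monotone in ID accuracy. Theorem 6 turns feature collapse into an exact statement about width.

**Geometry of ReLU Networks.** Counting sign changes along a line is a standard tool [12]. Small point configurations that force the location of a neuron's breakline are used in hardness proofs such as [13]. We borrow both ideas. Appendix C also uses a many-scale version of the XOR configuration [14].

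## 8 Conclusions and Future Works

Several ID classes do make some overlapping domains learnable, up to the sharp limits $1/2$ and $1-1/K$. They also allow learnability to depend arbitrarily on width. Our positive results identify domains that can belong to a learnable space, and do not address the sample complexity of large spaces. We do not know whether Theorem 5 holds with two classes in some fixed dimension, or with depth in place of width.

## References

[1] Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, F. Liu. Is out-of-distribution detection learnable? *NeurIPS*, 2022.

[2] Z. Fang, Y. Li, F. Liu, B. Han, J. Lu. On the learnability of out-of-distribution detection. *JMLR* 25, 2024.

[3] K. Garov, K. Chaudhuri. A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821, 2025.

[4] S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

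[5] D. Hendrycks, K. Gimpel. A baseline for detecting misclassified and out-of-distribution examples in neural networks. *ICLR*, 2017.

[6] S. Liang, Y. Li, R. Srikant. Enhancing the reliability of out-of-distribution image detection in neural networks. *ICLR*, 2018.

[7] W. Liu, X. Wang, J. Owens, Y. Li. Energy-based out-of-distribution detection. *NeurIPS*, 2020.

[8] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory* 16, 1970.

[9] H. Narasimhan, A. K. Menon, W. Jitkrittum, S. Kumar. Plugin estimators for selective classification with out-of-distribution detection. *ICLR*, 2024.

[10] J. van Amersfoort, L. Smith, Y. W. Teh, Y. Gal. Uncertainty estimation using a single deep deterministic neural network. *ICML*, 2020.

[11] G. Krumpl, H. Avenhaus, H. Possegger. One model, many behaviors: training-induced effects on out-of-distribution detection. arXiv:2601.10836, 2026.

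[12] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[13] V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.

[14] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[15] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[16] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

## A Proofs of Theorems 1 and 2

By Lemma 1, there are $h_n\in\mathcal H$ with $R^{\rm in}(h_n)\to{\rm opt}_{\mathcal H}$ and $R^{\rm out}(h_n)\to0$. Let $Z_n$ be the set rejected by $h_n$. Then $Q(Z_n^c)\to0$. The restriction of $P_X$ to $O$ is absolutely continuous with respect to $Q$, so
$$P_X(O\setminus Z_n)\to0,\qquad\liminf_nP_X(Z_n)\ge m(D).\tag{2}$$

**Proof of Theorem 1.** The three items follow from (2) and, respectively, the relations
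$$\begin{aligned}
R^{\rm in}(h_n)-R^{\rm in}(h_n^\circ)&\ge\gamma_0P_X(Z_n),\\
R^{\rm in}(h_n)-R^*&\ge\gamma_1P_X(Z_n),\\
R^{\rm in}(h_n)-R^{\rm in}(h_n^\circ)&\ge\int_{Z_n}\min_{k\in\mathcal Y}P(y=k\mid x)\,dP_X.
\end{aligned}$$
Each is obtained by conditioning on $x$. In the first and third we then use $R^{\rm in}(h_n^\circ)\ge{\rm opt}_{\mathcal H}$.

For the consequence, choose compact subsets of the Bayes decision regions that carry almost all of $P_X$. Networks with one hidden layer approximate continuous functions uniformly on compact sets [15, Theorem 3.1], so one of them agrees with the Bayes classifier on these subsets. Hence some width $w_0$ gives ${\rm opt}_{\mathcal H}-R^*<\gamma_1m(D)$. The same holds whenever all hidden widths are at least $w_0$. ∎

**Proof of Theorem 2.** Constant classifiers give ${\rm opt}_{\mathcal H}\le1-1/K$, while $R^{\rm in}(h_n)\ge P_X(Z_n)$. By (2), $m(D)\le1-1/K$.

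Now let $\mathcal H$ be FCNN-based and $h\in\mathcal H$. Put
$$a_k=P(h(x)=k,\ y=k),\qquad r_k=P(h(x)=K+1,\ y=k),\qquad r=\sum_kr_k.$$
Replace $f^k$ by $f^{K+1}+\delta$, where $\delta>0$. The new network predicts $k$ wherever $h$ rejected. If $h(x)=j\notin\{k,K+1\}$, then $f^j(x)>f^{K+1}(x)$, so the prediction at $x$ is unchanged for small $\delta$. Letting $\delta\downarrow0$ gives $R^{\rm in}(h)-{\rm opt}_{\mathcal H}\ge r_k-a_k$. Since $\sum_ka_k\le1-r$, summing over $k$ yields
$$K\big(R^{\rm in}(h)-{\rm opt}_{\mathcal H}\big)\ge2r-1.$$
Apply this to $h_n$ and use (2). ∎

## B Proof of Theorem 3

From here on, weights of atoms are understood up to normalization. Constructions on a line or plane are placed in the first coordinates of $\mathbb R^d$.

Both "only if" statements follow from Theorem 1. If $\gamma_1\le0$, put $P_X$ and $Q$ at the same point, and draw the label from a minimizing $\eta$. Always rejecting is then optimal for both risks.

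It remains to fix $\mathcal H$ and assume $\gamma_0\le0$. Choose $j,y\in\mathcal Y$ with $\ell(K+1,y)\le\ell(j,y)$.

**First**, we construct the points. Let $\mathcal F$ consist of the scalar functions on the line computed with the hidden architecture of the classifier. This class contains $\sigma(t)-1$ and every difference of two logits. Its members have a bounded number of affine pieces. Hence there is a largest $N\ge2$ for which some $F\in\mathcal F$ strictly alternates in sign at points $t_1<\dots<t_N$. Rescale so that $|F(t_i)|\ge K+1$ for all $i$ and $F(t_N)>0$. Put $z=t_N$.

Assign distinct levels $v_k\in\{1,\dots,K\}$ to the ID labels, with $v_j=K$. In each interval $(t_i,t_{i+1})$, give label $k$ to the first point at which $F=v_k$. Let $A$ be the resulting labeled set. The levels appear in increasing and decreasing order in alternate intervals, and in increasing order in the last one. Thus, for each $k\ne j$, the set $A$ contains $N$ points whose labels alternate between $k$ and $j$, ending with $j$.

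**Second**, any $h\in\mathcal H$ that is correct on $A$ has $h(z)\in\{j,K+1\}$. Otherwise $h$ would alternate between $j$ and some $k\in\mathcal Y$ on $N+1$ points. After a small constant shift to remove ties, $f^j-f^k$ would contradict the maximality of $N$.

**Third**, some $h^*\in\mathcal H$ is correct on $A$ and rejects $z$. Put $v_{K+1}=K+1$ and $f^k=2v_kF-v_k^2$. The argmax selects the level nearest to $F$, which settles the FCNN-based case.

In the score-based case, use the first $K$ of these logits. Choose an accepted output vector $\mathbf a$, a rejected one $\mathbf r$, and $t\in(\max A,z)$. Every detector architecture computes $\mathbf a+(\mathbf r-\mathbf a)\sigma(x-t)/(z-t)$, which accepts $A$ and rejects $z$.

**Finally**, let $Q=\delta_z$. Give each point of $A$ weight $1$. Give $(z,y)$ a weight $c>0$ such that $c\,\ell(K+1,y)$ is at most the least positive value of $\ell$. The weighted loss of $h^*$ is $c\,\ell(K+1,y)$. A hypothesis that errs on $A$ does no better by the choice of $c$. One that is correct on $A$ does no better by the second step. So $h^*$ minimizes both risks, and $m(D)>0$. ∎

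## C Proof of Theorem 4

### C.1 The FCNN-based Case

**Step 1: the network.** In the plane, use the $w=4N$ units $\sigma(\pm x-k)$ and $\sigma(\pm y-k)$, $1\le k\le N$. Call $x=\pm k$ and $y=\pm k$ the *grid lines*. Let $V$ be the span of these units and the constants.

Define even continuous functions $A,T$, affine between consecutive integers, as follows.

- $A=2$ on $[0,1]$, $A(k)=(-1)^{k+1}$ for $2\le k\le N$, and $A$ has slope $-1$ on $[N,\infty)$.
- $T=1$ on $[0,1]$, $T=0$ on $[2,N]$, and $T$ has slope $1$ on $[N,\infty)$.

Then $V$ contains
$$F=A(x)+A(y),\qquad G=A(x)-A(y)-10T(x)-10T(y).$$
We use two kinds of *sites*.

The *crossings* are the $M=4(N-2)^2$ points $(\pm(i+\frac12),\pm(j+\frac12))$ with $2\le i,j\le N-1$. At each of them, $F=G=0$, and both functions are locally affine with independent gradients.

To define the *corners*, put $y_1=N+3$, $y_k=4/3$ for even $k$, and $y_k=N+2$ for odd $k\ge3$. The corners are the $2w$ points $(\pm k,\pm y_k)$ and $(\pm y_k,\pm k)$, $1\le k\le N$. Each lies on exactly one grid line, and each grid line contains two. At a corner, $F=0$ and $G\le4-20/3<0$. In local coordinates $s$ across the grid line and $t$ along it,
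$$F=as+bt+c|s|,\qquad b,c\ne0.\tag{3}$$

Under a small perturbation of $(F,G)$ in $V^2$, the sites move continuously and keep these properties, with $G<0$ at the corners. Corners move along their grid lines.

**Step 2: after a perturbation, no three sites are collinear.** Initially, any two sites lie strictly on opposite sides of some grid line, with three exceptions up to the symmetries of the square:
$$\{(\pm1,N+3)\},\qquad\{(2,\tfrac43),(\tfrac43,2)\},\qquad\{(N,N+2),(N+2,N)\}.$$
The lines through these pairs are $y=N+3$, $x+y=10/3$ and $x+y=2N+2$. None contains a third site.

So if sites $p,q,r$ are collinear in this order, one unit bends strictly between $p$ and $q$, and another strictly between $q$ and $r$. Consider their difference quotients on the two segments. For the first unit, they form a nonzero multiple of $(\theta,1)$ or $(1,0)$. For the second, they form a nonzero multiple of $(1,\theta')$ or $(0,1)$. Here $0<\theta,\theta'<1$, so the two vectors are independent. Hence $V$ interpolates arbitrary values at $p,q,r$.

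Both this interpolation property and non-collinearity persist in a small open neighborhood of $(F,G)$. Choose a pair in that neighborhood with the fewest collinear triples, and suppose a triple remains. Select a crossing in it if there is one, and otherwise any corner. Take $v\in V$ that is nonzero at the selected site and zero at the other two.

Adding small multiples of $v$ to $F$ and $G$ fixes the other two sites. It can move a selected crossing to any nearby point, and a selected corner to any nearby point of its grid line. The line through the triple is not a grid line, so either move can destroy the triple. A small move creates no new collinear triple, which contradicts minimality.

Now surround the sites by disjoint discs so small that no line meets three of them and the local descriptions in Step 1 hold on them.

**Step 3: the ID data.** Identify labels $1,2$ with $+,-$. A *halfplane rule* predicts $+$ exactly where some affine function is positive.

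In each corner disc, (3) gives three collinear points at which $F$ alternates in sign. Indeed, take $s=-\delta,0,\delta$ on the line $as+bt=-c\delta/2$. Label them by ${\rm sign}\,F$ and give each weight $2w$. The total weight is $6w$, and a halfplane rule is correct on weight at most $4w$.

In each crossing disc, use $(F,G)$ as affine coordinates. Choose vectors $p_1,\dots,p_{2w}$ in distinct directions, with $G(p_i)<0$ and ${\rm sign}\,F(p_i)=(-1)^i$. There is $\kappa\in(0,1)$, depending only on these directions, such that every vector $a$ satisfies $|a\cdot p_i|\ge\kappa|a||p_i|$ for all but at most one $i$. Choose the lengths so that $|p_{i+1}|\le\kappa|p_i|$ and all $\pm p_i$ lie in the disc. Give both $p_i$ and $-p_i$ the label $(-1)^i$ and weight $1$.

Consider the rule $a\cdot p+c>0$. It gives different labels to $\pm p_i$ exactly when
$$c+|a\cdot p_i|>0\ge c-|a\cdot p_i|,$$
and it is then correct on one of them. Otherwise both receive the label of the origin. Apart from one index, $|a\cdot p_i|$ is nonincreasing in $i$. So the indices of the second kind form a final segment, up to changing one index. Their true labels alternate. Hence the rule is correct on at most $2w+2$ of the $4w$ points.

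Add four *anchors* $(\pm\delta,-\rho)$ and $(\pm\delta,-2\rho)$ inside the disc, where $\delta,\rho>0$. Label them by ${\rm sign}\,F$ and give each weight $2$. Take $\delta$ so small that a halfplane rule correct on all anchors agrees with ${\rm sign}\,F$ at every $\pm p_i$. Such a rule is correct on weight $2w+8$. A rule that misses an anchor is correct on weight at most $(2w+2)+6=2w+8$. The total weight of the disc is $4w+8$.

Thus **in every disc, every halfplane rule errs on weight at least $2w$.**

**Step 4: optimality.** Let $h\in\mathcal H_w$. Wherever $h$ is correct, so is the rule that predicts $+$ exactly when $f^1>f^2$. Each hidden unit bends along at most one line, and these lines together meet at most $2w$ of the $M+2w$ discs. On every other disc this rule is a halfplane rule. Hence $h$ errs on weight at least $2wM$.

Define $h^*$ by $f^1=\epsilon F$, $f^2=-\epsilon F$, $f^{K+1}=G$, and all other logits equal to $-1$. For small $\epsilon>0$, it rejects the points $-p_i$ in every crossing disc and is correct on all other atoms. Its error has weight exactly $2wM$, so it is optimal.

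Let $Q$ be uniform on the rejected atoms. Then $D$ is learnable by Lemma 1, and
$$m(D)=\frac{2wM}{(4w+8)M+12w^2}=\frac12-O(1/w).\qquad∎$$

### C.2 The Score-based Case

Take $n$ equally weighted collinear points whose labels cycle through $1,\dots,K$. The logits have boundedly many affine pieces along the line, and each label occupies an interval on each piece. So every classifier is constant on each of at most $B$ intervals covering the line, where $B$ depends only on the architecture. Its accuracy is therefore at most $1/K+B/n$.

Choose an optimal classifier and let $Q$ be uniform on its errors. A detector with one hidden layer of width $n$ interpolates arbitrary outputs at the $n$ points, so it can reject exactly these errors. The resulting hypothesis minimizes both risks, and $m(D)\ge1-1/K-B/n$. ∎

## D Proof of Theorem 5

On a line, the logits of $h\in\mathcal H_w$ share at most $w$ *knots*, meaning points where a slope changes. We need two lemmas.

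**Lemma 2.** *If $h$ alternates between two labels $j,k$ at $x_1<\dots<x_r$, then it has at least $r-2$ knots in $(x_1,x_r)$.*

*Proof.* Ties are broken consistently, so $f^j-f^k$ alternately rises and falls strictly between these points. It therefore has at least $r-1$ affine pieces there. ∎

**Lemma 3.** *Let $w\ge4$ and $s_1<\dots<s_w$. Let $e_1,\dots,e_{w-1}$ be labels other than $1$, with $e_n\ne e_{n+1}$ and $e_1\ne e_3$. Let $L$ be a set of labels avoiding $1,e_1,e_{w-1}$. For $k\in L$, let $\tau_k$ be continuous and affine on each side of $s_w$, with $\tau_k(s_{w-1})<0$. Put $\tau_1=0$.*

*Then some $h\in\mathcal H_w$ has $h(s_n)=e_n$ for $n<w$ and, outside any prescribed neighborhood of $\{s_1,\dots,s_{w-1}\}$, satisfies*
$$h(x)=1\ \text{ for }x<s_{w-1},\qquad h(x)=\arg\max_{k\in L\cup\{1\}}\tau_k(x)\ \text{ for }x>s_{w-1}.$$

*Proof.* Set $f^1=0$. For $k\in L$, set $f^k=\tau_k$ on $[s_{w-1},\infty)$. For every other $k\ne1$, set $f^k=-1$ on $[s_w,\infty)$. At the remaining knots, put $f^k(s_n)=\epsilon$ if $e_n=k$, and $f^k(s_n)=-1$ otherwise. Interpolate linearly, with slope $1$ to the left of $s_1$. Consecutive labels differ, so these logits give the required predictions for small $\epsilon>0$.

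It remains to use only $w$ units. The constants, $\sigma(s_2-x)$, and $\sigma(x-s_n)$ for $n\ne2$ span exactly the continuous piecewise affine functions with these knots whose first three slopes satisfy $a_0-a_1+a_2=0$. We enforce this equation for each $f^k$.

- If $a_0-a_1+a_2<0$, subtract a positive multiple of $\sigma(s_1-x)$. This raises $a_0$.
- If $a_0-a_1+a_2>0$ and $k\ne e_1$, subtract a positive multiple of the ramp that equals $1$ up to $s_1$ and $0$ from $s_2$ on. This raises $a_1$.
- If $a_0-a_1+a_2>0$ and $k=e_1$, subtract a positive multiple of the hat on $[s_2,s_4]$ with peak at $s_3$. This lowers $a_2$.

These operations only lower logits. They change neither the values $f^{e_n}(s_n)$ nor the prescribed functions $\tau_k$, so the required predictions are preserved. ∎

**The domain.** Put $p_n=(n+1)^{-2}$. Let $Q$ be uniform on $\{-1,1\}$. The ID distribution consists of blocks $n=0,1,2,\dots$, and every labeled atom in block $n$ has weight $p_n$. Block $0$ has seven labeled atoms:

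| point | $-3$ | $-2$ | $0$ | $2$ | $3$ |
|---|---|---|---|---|---|
| labels | $1$ | $2$ and $3$ | $2$ | $2$ and $4$ | $1$ |

For $n\ge1$, block $n$ has label $e_n$ at $t_n=-4-2^{-n}$, and label $1$ at $t_n\pm2^{-n-3}$. Here $e_1=5$ and $e_2=3$. For $n\ge3$, the label $e_n$ is:

| | $n$ even | $n$ odd |
|---|---|---|
| $n+1\in W$ | $5$ | $6$ |
| $n+1\notin W$ | $3$ | $4$ |

A hypothesis *solves* a block if it gives each point of the block a label that occurs there. Its *regret* is its weighted error minus the weighted Bayes error. A solved block contributes no regret, and an unsolved block $n$ contributes at least $p_n$.

**First**, we compute the optimum for $w\ge4$. By Lemma 2, each solved block has a knot strictly inside its span. The spans are disjoint, so at most $w$ blocks are solved. The regret is therefore at least $\sum_{n\ge w}p_n$. It exceeds this by at least $p_{w-1}-p_w$ unless blocks $0,\dots,w-1$ are all solved.

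Apply Lemma 3 with $s_n=t_n$ for $n<w$, $s_w=0$, $L=\{2\}$ and $\tau_2=5-2|x|$. The resulting network solves these $w$ blocks and predicts $1$ on all others. It attains the bound.

**Second**, let $w\in W$, so that $e_{w-1}\in\{5,6\}$. Use the same knots with $L=\{2,3,4,K+1\}$ and
$$\tau_2=9-6|x|,\quad\tau_{K+1}=8-4|x|,\quad\tau_3=5-2|x|-\sigma(x),\quad\tau_4=5-2|x|-\sigma(-x).$$
The predictions at $-3,-2,\dots,3$ are $1,\,3,\,K+1,\,2,\,K+1,\,4,\,1$. This network attains the ID optimum and rejects the OOD data, so $D$ is learnable.

**Third**, let $w\notin W$, so that $e:=e_{w-1}\in\{3,4\}$. Suppose $h$ solves blocks $0,\dots,w-1$ and rejects both $\pm1$. Then each of these blocks contains exactly one knot, and there are no other knots.

If $h(-2)=2$ or $h(2)=2$, the labels $2$ and $K+1$ alternate on four points within block $0$. This needs two knots, so $h(-2)=3$ and $h(2)=4$. But then $h$ shows the pattern $1,e,1,e,1$ between the left end of block $w-1$ and the point $3$. This needs three knots, and only two lie there.

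Hence every $h$ has $R^{\rm out}(h)\ge1/2$ or excess regret at least $p_{w-1}-p_w$. The total weight is an absolute constant, so $\Gamma_{\mathcal H_w}(D)\ge cw^{-3}$.

**Fourth**, we treat overlap. Theorem 1 shows that $W$ must be finite. Conversely, let $W\subset\{4,\dots,N\}$ with $N\ge4$ even. Keep only blocks $0,\dots,N-1$. Add an ID atom with label $1$ at the OOD point $-1$, of weight
$$0<\theta<\min_{4\le w\le N}(p_{w-1}-p_w).$$

Let $4\le w\le N$. A network solving blocks $0,\dots,w-1$ errs on the new atom, since otherwise Lemma 2 would require a knot in each of $(-3,-1)$ and $(-1,3)$. A network that fails one of these blocks loses at least $p_{w-1}-p_w$ and gains at most $\theta$. So the first three steps still give (1).

For $w=N+1$, apply Lemma 3 with knots $t_1,\dots,t_{N-1},-2,1$, labels $e_1,\dots,e_{N-1},3$, the set $L=\{2\}$, and $\tau_2=3-2|x-1|$. This is allowed because $e_{N-1}\in\{4,6\}$. The resulting network is Bayes-optimal. By the second item of Theorem 1, the domain is unlearnable for every $w>N$. ∎

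## E Proof of Theorem 6

**Lemma 4.** *For every $j\ge1$ and $\delta>0$, there is a function $\chi:[0,1]^j\to\{\pm1\}$, of mean zero and constant on the cells of a finite uniform grid, such that*
$$\Big|\int\varphi\chi\Big|\le\delta\,(\|\varphi\|_\infty+\Lambda)$$
*whenever $\varphi$ is measurable and $\Lambda$-Lipschitz along all lines in some fixed direction.*

*Proof.* Start with ${\rm sign}\sin(\lambda|x|^2)$. On any line, $|x|^2=c+t^2$ in a suitable arclength parameter. On either side of $t=0$, the intervals between successive sign changes have decreasing lengths, all $O(\lambda^{-1/2})$. The integral over any segment is therefore $O(\lambda^{-1/2})$.

Integration by parts along chords and Fubini's theorem give the claimed bound with $O_j(\lambda^{-1/2})$ in place of $\delta$. In particular, the mean is small. Take $\lambda$ large, approximate in $L^1$ by a $\pm1$-valued function on a grid with an even number of cells, and flip a small fraction of the cells to make the mean zero. ∎

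**The domain.** Split $d=1+n(n+1)/2$ coordinates into groups $S_0,\dots,S_n$, with $|S_0|=1$ and $|S_j|=j$ for $j\ge1$. Let $\chi_j$ be a function of $x_{S_j}$ given by Lemma 4, with a parameter $\delta_j<1$ to be chosen. Let $P_X$ be uniform on $[0,1]^d$, with labels $\pm1$ of conditional mean
$$\eta(x)=\sum_{j=1}^nv_j\chi_j(x),\qquad v_j=3^{j-n-1}.$$
Note that $|\eta|<1/2$ and $\sum_{j<w}v_j<v_w/2$. Let $Q$ be uniform on $[0,1]^d+b$, where $b$ equals $2$ on $S_0\cup\bigcup_{j\in W}S_j$ and $0$ elsewhere.

Fix a network $h$ with first hidden width $w\le n$, and put $g=h^\circ\in\{\pm1\}$. Both functions are invariant under translation by the kernel $\mathcal N$ of the first weight matrix, and $\dim\mathcal N\ge d-w$. Define
$$\theta=\max\{|u_{S_w}|:u\in\mathcal N,\ |u|=1\}.$$
If $\theta<1/2$, the projection of $\mathcal N$ onto the coordinates outside $S_w$ is injective, hence bijective. Every vector $a$ vanishing on $S_w$ then has a completion
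$$a+a'\in\mathcal N,\qquad a'\text{ supported on }S_w,\qquad|a'|\le2\theta|a|.\tag{4}$$

**First**, $P_X(g\ne\chi_w)\ge c_w\theta$, where $c_w>0$ depends only on $\chi_w$ and $d$. Take a unit vector $u\in\mathcal N$ and $i\in S_w$ with $|u_i|\ge\theta/\sqrt w$. The function $\chi_w$ depends on coordinate $i$, since otherwise Lemma 4 with $\varphi=\chi_w$ would give $1\le\delta_w$. So two grid cells adjacent in direction $i$ have opposite signs.

Let $s$ be the side of the grid, and extend these two cells by $[0,1]$ in all coordinates outside $S_w$. Let $B$ be the points of their common face at distance at least $s/4$ from its relative boundary. The set $\{p-tu:p\in B,\ 0<t<s/4\}$ has volume ${\rm vol}_{d-1}(B)\,s|u_i|/4$. For each $x$ in it, $x$ and $x+su/4$ lie in opposite cells but have the same value of $g$. Hence $P_X(g\ne\chi_w)$ is at least half this volume.

**Second**, $|\mathbb E\,g\chi_j|\le8d\,\delta_j\theta$ for $j>w$. Let $\varphi(x_{S_j})$ be the integral of $g$ over the other coordinates of the cube. Since $j>w$, the kernel contains a nonzero vector supported on $S_j$, and $\varphi$ is constant along it. Lemma 4 gives $|\mathbb E\,g\chi_j|\le\delta_j$, which suffices when $\theta\ge1/2$.

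If $\theta<1/2$, then by (4), shifting $x_{S_j}$ by $a$ has the same effect as shifting $x_{S_w}$ by $-a'$. This changes $\varphi$ by at most $2\|a'\|_1\le4\sqrt d\,\theta|a|$. So $\varphi$ is $4\sqrt d\,\theta$-Lipschitz. As $\chi_j$ has mean zero, Lemma 4 applied to $\varphi-\varphi(0)$ proves the claim.

**Third**, we compute the optimum. Choose the $\chi_j$ in increasing order of $j$, with $\delta_j\le v_wc_w/(8d)$ for every $w<j$. They are orthonormal, so
$$\begin{aligned}
\mathbb E\,g\eta-v_w&=\mathbb E\Big[(g-\chi_w)\sum_{j\le w}v_j\chi_j\Big]+\sum_{j>w}v_j\,\mathbb E\,g\chi_j\\
&\le-v_wP_X(g\ne\chi_w)+\tfrac12v_wc_w\theta\ \le\ -\tfrac12v_wc_w\theta.
\end{aligned}$$
The ID risk of $g$ is $(1-\mathbb E\,g\eta)/2$, and each label has conditional probability at least $1/4$. Therefore
$$R^{\rm in}(h)\ge\frac{1-v_w}{2}+\frac{v_wc_w\theta}{4}+\frac{P_X(h\text{ rejects})}{4}.\tag{5}$$

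The value $(1-v_w)/2$ is attained. Let the first layer copy the coordinates in $S_w$, which are nonnegative on both supports. On $[0,1]^w$, let $F$ be $\chi_w$ times the distance to the boundary of the current grid cell, and put $F=0$ outside. Use the logits $F,-F,-1$.

Every continuous piecewise affine function with finitely many pieces is computed by a ReLU network [16, Theorem 2.1]. So a single sufficiently large $r$ accommodates these logits, and those used below, for all $w\le n$.

**Finally**, if $w\in W$, replace the rejection logit by $x_i-3/2$ for some $i\in S_w$. This leaves the ID predictions unchanged and rejects all OOD data, so $D$ is learnable.

If $w\notin W$, then $b$ vanishes on $S_w$. Along any sequence of networks whose ID risks tend to the optimum, (5) forces $\theta\to0$ and $P_X(h\text{ rejects})\to0$. By (4), eventually $h(x+b)=h(x-b')$ with $|b'|\le2\theta|b|$. Thus
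$$Q(h\text{ rejects})\le P_X(h\text{ rejects})+\|b'\|_1\to0.$$
The OOD risks tend to $1$, so $D$ is not learnable by Lemma 1. ∎
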